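# Rigidity, drift and instability of mixed multi-clusters in networks of slowly adapting phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splay and antipodal clusters are regarded as building blocks for multi-frequency states of adaptive oscillator networks. We determine what happens when the two types are combined, for fixed network size and small adaptation rate $\epsilon$. For two clusters and generic parameters, the continuous family of splay configurations collapses. If a weakly modulated periodic solution has $K\ge3$ distinct doubled splay phases in the limit $\epsilon\to0$, then their first $\lfloor (K-1)/2\rfloor$ moments vanish. For odd $K$ this is also sufficient, and for five or more oscillators with pairwise distinct phases only the regular polygon remains. For any number of nonresonant, transversally stable clusters, we prove that the splay phases follow an explicit drift equation on the time scale $\epsilon^{-3}$. Finally, suppose that both cluster types are stable in isolation, that an explicit sign condition holds, and that the splay cluster exceeds an explicit size. Then all these two-cluster solutions are unstable, except possibly those whose doubled phases form an equally populated triangle. If the antipodal cluster dominates and the phase lags satisfy two further conditions, the exception is stable. In that regime a stable solution of this kind exists if and only if the number of splay oscillators is divisible by three.

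## 1. Introduction

Networks whose links respond to the activity of their nodes can split into groups with different frequencies, even when all nodes are identical. A standard model for this effect is

$$\dot\phi_i=-\frac1N\sum_{j=1}^N\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\qquad \dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+\sin(\phi_i-\phi_j+\beta)\big).\tag{1.1}$$

Here $\phi_i$ are the phases in a co-rotating frame, $\kappa_{ij}$ are the coupling weights, and $0<\epsilon\ll1$ is the adaptation rate [1, 9]. The system is invariant under a common phase shift. For each $i$ it also has the symmetry

$$\phi_i\mapsto\phi_i+\pi,\qquad \kappa_{ij}\mapsto-\kappa_{ij},\quad \kappa_{ji}\mapsto-\kappa_{ji}\quad(j\ne i).\tag{1.2}$$

Berner, Schöll and Yanchuk [4] classified the one-cluster solutions of (1.1) and proposed that they serve as building blocks for multi-clusters. They reported a new, *mixed* type, in which a splay cluster coexists with an antipodal one. Their expansion for these states allows an arbitrary splay configuration and presupposes existence. The evidence for stability is numerical.

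Later work settled the linear stability of one-clusters and gave results on two-clusters of splay type [3, 5]. Sufficient conditions for invariant tori with prescribed in-phase clusters are given in [8]. For other models, it is known that perturbations can select isolated orbits from the continua of Watanabe–Strogatz theory [12, 13], and that the harmonics of a coupling function govern the stability of splay states [2]. To our knowledge, it has remained open which mixed states of (1.1) exist and whether they attract.

We show that the building-block picture fails for mixed states. An antipodal cluster modulates the splay oscillators, and their mutual coupling converts this modulation into a weak interaction containing all harmonics. This has three consequences.

1. For generic parameters, periodic mixed two-clusters require the splay phases to form a quadrature rule on the circle (Theorem 3.5).
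2. In nonresonant, transversally stable multi-clusters, each splay cluster follows an explicit equation on the time scale $\epsilon^{-3}$ (Theorem 3.2).
3. In an explicit parameter region, containing the phase lags used for the mixed example in [4], large splay clusters are destabilized by this drift. Among periodic two-clusters, only one configuration can remain stable (Theorems 4.2 and 4.6).

Section 2 collects the facts on one-clusters that we need. Section 3 states the results on drift and existence, which are proved in Appendix A. Section 4 treats stability, and section 5 concludes.

## 2. One-cluster solutions

Throughout, $\gamma=\alpha-\beta$, $\sigma=\alpha+\beta$, $s=2\sin\gamma$ and $a_{ij}=a_i-a_j$. Constants may depend on $N$ unless stated otherwise. Consider $nN$ oscillators, decoupled from the rest, with $\phi_i=\Omega^0t+a_i$ and $\kappa_{ij}=-\sin(a_{ij}+\beta)$. Brackets $\langle\cdot\rangle$ denote the average over this cluster.

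**Definition 2.1.** The *shape* of the cluster is the vector $\psi_i=2a_i$, modulo rotation. Its moments are $Y_k=\langle e^{\mathrm ik\psi}\rangle$, and $R=|Y_2|$. The cluster is

- *antipodal* if all $\psi_i$ coincide; then $\Omega^0=n\sin\alpha\sin\beta$;
- *splay* if $Y_1=0$; then $\Omega^0=\frac n2\cos\gamma$.

A *regular $K$-gon* is a shape with equally many oscillators at each of $K$ equidistant points.

Both types are solutions [4]. By (1.2) we may take $a_i=0$ in an antipodal cluster. For phase perturbations $\xi$ of zero mean and weight perturbations $\eta$, the linearization is

$$\dot\xi=L\xi+b\eta,\qquad\dot\eta=-\epsilon(\eta+c\xi).$$

Here $(c\xi)_{ij}=\cos(a_{ij}+\beta)(\xi_i-\xi_j)$, and $b\eta$ is the zero-mean part of $-\frac1N\sum_j\eta_{ij}\sin(a_{ij}+\alpha)$. An antipodal cluster has $L=n\cos\alpha\sin\beta$ and $L-bc=n\sin\sigma$. A splay cluster has

$$L=\tfrac n4(\mathcal M-s),\qquad -bc=\tfrac n4(\mathcal M+s),\qquad \mathcal M\xi=2\operatorname{Re}\big(\mathrm ie^{\mathrm i\sigma}e^{\mathrm i\psi}\langle e^{-\mathrm i\psi}\xi\rangle\big).\tag{2.1}$$

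Let $P$ be the orthogonal projection onto $\mathcal T=\{1,\cos\psi,\sin\psi\}^\perp$. For $R<1$, this is the tangent space of the family of splay shapes. The operator $\mathcal M$ vanishes on $\mathcal T$ and acts on $ue^{\mathrm i\psi}+\text{c.c.}$ by $u\mapsto\mathrm ie^{\mathrm i\sigma}(u+\bar Y_2\bar u)$. The eigenvalues of this map are

$$\chi_\pm=-\sin\sigma\pm\sqrt{R^2-\cos^2\sigma}.$$

The slow dynamics of the weights is governed by $A=-I+cL^{-1}b$. Both antipodal clusters and rotating waves are transversally stable for small $\epsilon$ under the condition

$$\sin\sigma<0,\qquad s+\sin\sigma>0,\qquad R_*^2:=1+s\sin\sigma>0.\tag{H}$$

The next lemma is a slow-adaptation form of results in [3, 4, 5]. We call a matrix *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 2.2.** *Assume* (H).

(i) *For an antipodal cluster, $L$ and $A$ are Hurwitz.*

(ii) *For a splay cluster with $R\le R_*$, $L$ is Hurwitz and $PL=Pbc=-\frac{ns}4P$. Zero is a semisimple eigenvalue of $A$, with eigenspace $c\mathcal T$ and spectral projection $-\frac4{ns}cPb$. If $R<R_*$, all other eigenvalues of $A$ have negative real part.*

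(iii) *If $R>R_*$, then either $\chi_+$ is real and $\chi_+\ge s$, or $L$ is Hurwitz and $A$ has an eigenvalue with positive real part.*

## 3. Multi-cluster solutions of mixed type

### 3.1. Drift of the splay clusters

Divide the network into $M$ clusters $I_\mu$ of sizes $N_\mu=n_\mu N$, with both types present. For given splay shapes $\psi$, let $\mathbb T(\psi)$ be the torus of states

$$\phi_i=\Phi_\mu+a_i\ (i\in I_\mu),\qquad \kappa_{ij}=-\sin(a_{ij}+\beta)\text{ within clusters},\qquad\kappa_{ij}=0\text{ between clusters}.$$

We exclude low-order resonances:

$$k\cdot\Omega^0\ne0\quad\text{for all }0\neq k\in\mathbb Z^M\text{ with }\textstyle\sum k_\mu=0,\ \sum|k_\mu|\le8.\tag{N}$$

Next, fix $\mu\ne\nu$ and put $\Delta=\Omega^0_\mu-\Omega^0_\nu$. Extend $L_\mu$ and $L_\nu$ by zero on constant vectors. Small weights $\eta_{ij},\eta_{ji}$ with $i\in I_\mu$, $j\in I_\nu$ cause phase oscillations $\operatorname{Re}(xe^{\mathrm i\Delta t})$ and $\operatorname{Re}(\tilde xe^{\mathrm i\Delta t})$ in the two clusters, where

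$$[(\mathrm i\Delta-L_\mu)x]_i=\frac{\mathrm ie^{\mathrm i\alpha}}N\sum_j\eta_{ij}e^{\mathrm ia_{ij}},\qquad[(\mathrm i\Delta-L_\nu)\tilde x]_j=-\frac{\mathrm ie^{-\mathrm i\alpha}}N\sum_i\eta_{ji}e^{\mathrm ia_{ij}}.$$

The averaged equation for these weights is $\dot\eta=\epsilon\mathcal A_{\mu\nu}\eta$, with

$$\begin{aligned}(\mathcal A_{\mu\nu}\eta)_{ij}&=-\eta_{ij}-\tfrac12\operatorname{Re}\big[e^{-\mathrm i(a_{ij}+\beta)}(x_i-\tilde x_j)\big],\\(\mathcal A_{\mu\nu}\eta)_{ji}&=-\eta_{ji}+\tfrac12\operatorname{Re}\big[e^{-\mathrm i(a_{ij}-\beta)}(x_i-\tilde x_j)\big].\end{aligned}$$

We say that **(S)** holds if all $\mathcal A_{\mu\nu}$ are Hurwitz. Hierarchical sizes guarantee both conditions.

**Lemma 3.1.** *Assume* (H) *and*
$$\cos\gamma\ne0,\qquad\cos\sigma\sin\alpha\sin\beta<0.\tag{H$'$}$$
*There is $q_0(\alpha,\beta)>0$ such that, if $n_{\mu+1}\le q_0n_\mu$ for all $\mu$, then* (N) *holds and* (S) *holds for all shapes with $R\le R_*$.*

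For a splay cluster $\mu$ and an antipodal cluster $\nu$, put $\omega=2(\Omega^0_\mu-\Omega_\nu^0)$, $w=4\omega/n_\mu$ and $z=w+e^{\mathrm i\sigma}+\mathrm is$. Define

$$B^{\mu\nu}(R)=\Big(\frac{2n_\nu}{n_\mu\omega}\Big)^2\,\frac{e^{\mathrm i\sigma}\big[(w-2\cos\gamma-e^{\mathrm i\sigma}+\mathrm is)\bar z+R^2\big]}{\big|(w-e^{\mathrm i\sigma}-\mathrm is)\bar z+R^2\big|^2},\qquad B^\mu=\sum_{\nu\text{ antipodal}}B^{\mu\nu}.\tag{3.1}$$

Multiplying out shows that $\operatorname{Im}B^{\mu\nu}(R)$ has the sign of $D^{\mu\nu}+R^2\sin\sigma$, where

$$D^{\mu\nu}=(w^2+s^2-1)\sin\sigma+2(\cos\gamma+\cos\sigma)(s\cos\sigma-w\sin\sigma).\tag{3.2}$$

Under (H), the inequality $D^{\mu\nu}<0$ therefore gives $\operatorname{Im}B^{\mu\nu}<0$ for all $R$. It holds whenever $|w|$ is large.

**Theorem 3.2.** *Assume* (H) *and* (N). *Let the shape of each splay cluster $\mu$ solve*
$$\frac{d\psi}{dT}=-\frac8s\,P\operatorname{Re}\big(B^\mu(R)\,\bar Y_2\,e^{2\mathrm i\psi}\big),\qquad0\le T\le T_0,\tag{3.3}$$
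*and suppose that $R<R_*$ and* (S) *hold along this solution. Then there is $C$ such that, for all small $\delta$ and $\epsilon$, every solution of* (1.1) *starting within $\delta$ of $\mathbb T(\psi(0))$ stays within $C(\delta+\epsilon)$ of $\mathbb T(\psi(\epsilon^3t))$ for $0\le t\le T_0/\epsilon^3$.*

### 3.2. Two-cluster solutions

Let cluster 1 be antipodal and cluster 2 splay. Write $m=n_1$, $n=n_2$, $B=B^{21}$ and $D=D^{21}$. We assume

$$\omega_0:=n\cos\gamma-2m\sin\alpha\sin\beta\ne0.$$

Let $\Lambda=\epsilon(\epsilon+d/dt)^{-1}$, acting on bounded functions on $\mathbb R$. The following class consists of the periodically modulated solutions considered in [4, section 3.3] whose frequency gap does not close as $\epsilon\to0$.

**Definition 3.3.** A *mixed two-cluster* is a solution with $\kappa_{ij}=-\Lambda\sin(\phi_i-\phi_j+\beta)$ and
$$\phi_i=\Omega_1t+q(\omega t)\quad(i\in I_1),\qquad\phi_i=\Omega_2t+\psi_i^\epsilon/2+p_i(\omega t)\quad(i\in I_2).\tag{3.4}$$
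Here $\omega=2(\Omega_2-\Omega_1)$, and $q,p_i$ are $2\pi$-periodic with zero mean. A *branch with limit shape $\psi$* is a sequence of such solutions with $\epsilon\to0$, $\omega\to\omega_0$, $q,p_i\to0$ uniformly, and $\psi^\epsilon\to\psi$, where $Y_1(\psi)=0$.

Existence reduces to the study of one function, the mean force on a splay oscillator with doubled phase offset $\vartheta$.

**Proposition 3.4.** *Let $s+\sin\sigma\ne0$. For small $\epsilon$, $|Y_1|$ and $|\omega-\omega_0|$ there are a real function $G(\vartheta)=\sum G_ke^{\mathrm ik\vartheta}$ and a number $G_A$ with the following properties. They are analytic in $\epsilon$, $\omega$ and the moments, and equivariant under rotations of the shape. If constants $f_i$ are added to the equations for the splay phases, then a solution* (3.4) *with small modulations exists, and is unique, exactly when*
$$G(\psi_i^\epsilon)+f_i=\Omega_2\quad(i\in I_2),\qquad G_A=\Omega_1.\tag{3.5}$$

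(a) *We have $2(G-G_A)=\omega_0+O(\epsilon+|Y_1|)$ and*
$$G=\mathrm{const}-\tfrac n2\operatorname{Re}\big(e^{\mathrm i\sigma}\bar Y_1e^{\mathrm i\vartheta}\big)+\epsilon^2g(\vartheta)+O(\epsilon|Y_1|+\epsilon^3).$$
*Here $g$ is a trigonometric polynomial of degree at most two. Its second harmonic is $-n\operatorname{Re}(B(R)\bar Y_2e^{2\mathrm i\vartheta})$, with $B$ evaluated at the frequency $\omega$. The error bound holds in the norm $\sum2^{|k|}|G_k|$, and also for the derivatives with respect to $\omega$ and $Y_k$, $k\ge2$.*

(b) *There is $\delta>0$ with the following property. Put $\rho=\delta/\epsilon$, $y_k=\rho^{2-k}Y_k$ and $\|y\|=\sup_{k\ge1}|y_k|$. If $\|y\|\le\delta$, then*
$$G=\mathrm{const}-n\sum_{k\ge1}\epsilon^{2k-2}\operatorname{Re}\big(\tilde B_k(\epsilon,\omega)\bar Y_ke^{\mathrm ik\vartheta}\big)+\mathcal R.$$
*In the norm $\sum\rho^{|k|}|G_k|$, the sum is $O(\|y\|)$, $\mathcal R=O(\|y\|^2)$ and $D_y\mathcal R=O(\|y\|)$. The $\tilde B_k$ are analytic at $(0,\omega_0)$. Their values $B_k$ there satisfy $B_1=e^{\mathrm i\sigma}/2$ and $B_2=B(0)$.*

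(c) *Each $B_k$ is a rational function of $n$. If $\sin\alpha\sin\beta\ne0$, then $B_k$ tends to a positive multiple of $e^{\mathrm i\sigma}$ as $n\to0$.*

Suppose a shape takes exactly $K$ distinct values $\vartheta_1,\dots,\vartheta_K$ modulo $2\pi$. For even $K$ put

$$\Theta=\operatorname{Im}\big(B_{K/2}\,\bar Y_{K/2}\,e^{\mathrm i(\vartheta_1+\dots+\vartheta_K)/2}\big),$$

where $B_2$ is replaced by $B(R)$ if $K=4$.

**Theorem 3.5.** *Let $\sin\sigma$, $s+\sin\sigma$ and $\sin\alpha\sin\beta$ be nonzero, and fix $N_2\ge3$. For all but finitely many $N_1$, the following holds for every splay shape $\psi$ with $K\ge3$ distinct values.*

(i) *If $\psi$ is a limit shape, then*
$$Y_k=0\quad\text{for all }1\le k<K/2,\tag{3.6}$$
*and $\Theta=0$ if $K$ is even.*

(ii) *For odd $K$, condition* (3.6) *is also sufficient. For even $K$, it is sufficient if $\Theta$ changes sign at $\psi$ along the curve of shapes that have the same multiplicities and satisfy* (3.6). *Every regular $K$-gon is a limit shape.*

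(iii) *If $N_2\ge5$, the only limit shape with pairwise distinct phases is the regular $N_2$-gon.*

Condition (3.6) says that averaging over the cluster integrates all trigonometric polynomials of degree below $K/2$ exactly. In other words, the shape is a design on the circle in the sense of [7], with repeated points allowed. By contrast, the splay shapes of an isolated cluster form a family of dimension $N_2-3$.

## 4. Stability of mixed multi-cluster solutions

### 4.1. Multi-cluster solutions

We first study (3.3) for one splay cluster. We call the cluster *large* if

$$N_\mu>2+\frac4{1-R_*}.\tag{4.1}$$

**Lemma 4.1.** *Assume* (H) *and* (4.1). *Let $\psi$ be an equilibrium of* (3.3) *with $R\le R_*$ and $\operatorname{Im}B^\mu(R)<0$. If $\psi$ is not the regular triangle, the linearization $\mathcal J$ has an eigenvalue with positive real part. The regular triangle is Lyapunov unstable.*

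*Proof.* Write $B=B^\mu$. The velocity of oscillator $i$ is $W(\psi_i)$, where $W(\vartheta)$ equals $-\frac8s\operatorname{Re}(B\bar Y_2e^{2\mathrm i\vartheta})$ plus a trigonometric polynomial of degree at most one. At an equilibrium, $W$ vanishes at all $\psi_i$, and

$$\mathcal J\xi=P\Big[W'(\psi)\xi-\tfrac8s\operatorname{Re}\big(\delta(B\bar Y_2)\,e^{2\mathrm i\psi}\big)\Big],\qquad\delta Y_2=2\mathrm i\langle e^{2\mathrm i\psi}\xi\rangle.\tag{4.2}$$

*Case $R>0$.* Here $W$ has degree two. If $\psi_i=\psi_j$ with $i\neq j$, the difference of the $i$th and $j$th unit vectors is an eigenvector of $\mathcal J$ with eigenvalue $W'(\psi_i)$. Suppose that no such eigenvalue is positive.

The polynomial $W$ has at most four zeros, counted with multiplicity, and its sign changes alternate. Hence at most two zeros have $W'>0$, and at most two have $W'\le0$. It follows that all but $k\le2$ oscillators occupy at most two points.

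Choose $\theta$ so that $\sin(\vartheta-\theta)$ has the same value $h$ at these points. From $Y_1=0$ we get $|h|\le k/(N_\mu-k)$. Therefore

$$R\ge1-2\langle\sin^2(\psi-\theta)\rangle\ge1-\frac{2k}{N_\mu-k}>R_*,$$

which is a contradiction.

*Case $R=0$.* Now $W=0$, and the vectors $1,e^{\pm\mathrm i\psi}$ are orthonormal. By (4.2),

$$\operatorname{tr}\mathcal J=-\tfrac{16}s\operatorname{Im}B\;\langle|Pe^{2\mathrm i\psi}|^2\rangle=-\tfrac{16}s\operatorname{Im}B\;(1-|Y_3|^2).$$

This is positive unless $|Y_3|=1$. Together with $Y_1=0$, the latter means that $\psi$ is the regular triangle.

*The triangle.* Split the vertex at $0$ into two groups at distance $h$, and leave the other two vertices unsplit. These splay shapes form an invariant curve. Write $\psi=\psi^0+\xi$ with $\langle\xi\rangle=0$. The constraint $Y_1=0$ makes the three vertex means of $\xi$ of order $h^2$. Hence

$$Y_2=Y_2+2\bar Y_1=-3\langle e^{-\mathrm i\psi^0}\xi^2\rangle+O(h^3)=-c_1h^2+O(h^3),\qquad c_1>0.$$

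Moreover $W=-\frac8s\operatorname{Re}[B\bar Y_2(e^{2\mathrm i\vartheta}-e^{-\mathrm i\vartheta})]+O(h^3)$. This gives $dh/dT=-\frac{24}sc_1\operatorname{Im}B(0)\,h^3+O(h^4)$, so $h$ grows. ∎

**Theorem 4.2.** *Assume* (H) *and* (N). *Let $\psi$ be splay shapes with $R<R_*$ at which* (S) *holds. Suppose that one splay cluster $\mu$ is large and has $\operatorname{Im}B^\mu(R)<0$. Then there is $r_0>0$ such that, for every $\delta>0$ and all sufficiently small $\epsilon$, some solution starting within $\delta$ of $\mathbb T(\psi)$ reaches distance $r_0$ from it.*

*Proof.* By Lemma 4.1, $\psi$ is not a stable equilibrium of (3.3). Hence solutions of (3.3) starting arbitrarily close to $\psi$ leave a fixed small neighbourhood in which $R<R_*$ and (S) hold. Apply Theorem 3.2 up to the exit time. ∎

Under these hypotheses, no mixed multi-cluster is stable uniformly in $\epsilon$, whatever the number of clusters. For nearly uniform clusters we can also determine the direction and speed of the departure.

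**Proposition 4.3.** *Assume* (H). *Let $0<R_1<R_*$, and suppose that $\Gamma(R):=-\frac8s\operatorname{Im}B^\mu(R)$ is positive on $[0,R_1]$. Consider a splay shape with $R(0)>0$ whose empirical measure has sufficiently small Wasserstein distance $d_0$ from the uniform measure. Under* (3.3), *$R$ increases to $R_1$ according to*
$$\frac{d\ln R}{dT}=\Gamma(R)(1-R^2)+O(d_0).$$
*For given $B^\mu$, the constants do not depend on $N_\mu$.*

*Proof.* In a rotating frame, $W=W_2+W_1$, where $W_2=-\frac8s\operatorname{Re}(B^\mu\bar Y_2e^{2\mathrm i\vartheta})$ and $W_1$ is a first harmonic. Since $Y_1=0$ and $R\le R_1<1$, we have $W_1=O(R|Y_3|)$.

Transport the uniform measure by the field $W_2$ alone. This flow acts on $e^{2\mathrm i\vartheta}$ by Möbius maps [10, 13]. The transported measure therefore has $\tilde Y_3=0$ and $\tilde Y_4=\tilde Y_2^2$, as in [11].

Couple it optimally to the shape at $T=0$, and let $d(T)$ be the mean distance between coupled points. Then $|Y_3|+|Y_4-Y_2^2|\le Cd$ and $d'\le CRd$. Also

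$$Y_2'=-\tfrac{8\mathrm i}s\big(\bar B^\mu Y_2+B^\mu\bar Y_2Y_4\big)+O(R|Y_3|).$$

This is the claimed equation with error $O(d)$. As long as $d$ is small, $R'\ge c_0R$ for some $c_0>0$. Hence $\int R\,dT\le1/c_0$ and $d\le e^{C/c_0}d_0$, which closes the estimate. ∎

Wherever Theorem 3.2 applies along this solution, the network carries the cluster arbitrarily close to its stability threshold $R_*$. The time required is of order $\epsilon^{-3}\ln(1/R(0))$.

### 4.2. Two-cluster solutions

Modulo the common phase shift, a mixed two-cluster is a periodic orbit of the full system (1.1). We call a branch *stable* if, for small $\epsilon$, all nontrivial Floquet exponents have negative real part. We call it *unstable* if, for small $\epsilon$, some exponent has positive real part.

For shapes with small $Y_1$, determine $\omega$ from $\omega=2(\langle G(\psi)\rangle-G_A)$, and put $\hat g_i(\psi)=G(\psi_i)-\langle G(\psi)\rangle$.

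**Lemma 4.4.** *Assume* (H), *and consider a branch with limit shape $\psi$.*

(i) *If $R>R_*$, the branch is unstable.*

(ii) *Let $R\le R_*$, and let $\iota_\epsilon:\mathcal T\to\mathbb R^{N_2}$ be linear maps tending to the inclusion. Then $N_2-3$ exponents have the form $\epsilon\lambda(1+o(1))$, where $\lambda$ runs through the eigenvalues of an operator*
$$\tfrac8{ns}\,(P+o(1))\,D\hat g(\psi^\epsilon)\,\iota_\epsilon:\mathcal T\to\mathcal T.\tag{4.3}$$
*If $R<R_*$ and* (S) *holds, all other nontrivial exponents have negative real part.*

*Proof.* Include the parameters $f_i$, with $\langle f\rangle=0$. Define a map $\mathcal H$ as follows. Follow a solution until the difference of the mean phases of the clusters has changed by $\pi\operatorname{sgn}\omega_0$. Then apply (1.2) to all splay oscillators. Mixed two-clusters are fixed points of $\mathcal H$, and $\mathcal H^2$ is their return map.

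At $\epsilon=0$, $f=0$, the limit state is a fixed point with flight time $h=2\pi/|\omega_0|$. Its linearization is block triangular. The phase block is $e^{hL}$. The weight block is $J=\operatorname{diag}(I,-I)$, acting on the weights within and between clusters.

Suppose first that $L$ is Hurwitz. By the centre manifold theorem for maps [6], there is a local $C^3$ invariant graph over $(\kappa,\epsilon,f)$. It attracts exponentially and contains all nearby periodic points. On it,

$$\mathcal H(\kappa)=J\kappa+\epsilon\mathcal F(\kappa,\epsilon,f).$$

At $\epsilon=0$ the graph consists of the periodic orbits of the system with frozen weights. Thus $\mathcal F(\kappa,0,f)$ is obtained by integrating the weight equation along these orbits. At the limit state, the intra-cluster part of $\mathcal F$ has derivative $hA$ with respect to the intra-cluster weights, and derivative $hcL^{-1}$ with respect to $f$. Integration over a full period gives

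$$D\mathcal H^2=I+2h\epsilon\operatorname{diag}(A,\mathcal A_{12})+o(\epsilon).$$

With Lemma 2.2, this proves (i) for Hurwitz $L$, and the last assertion of (ii).

To obtain (4.3), note that every nearby shape gives a fixed point $\kappa^*(\psi)$ for $f=-\hat g(\psi)$, by Proposition 3.4. Differentiating this identity gives

$$(D\mathcal H-I)D\kappa^*=\epsilon\,\partial_f\mathcal F\,D\hat g.\tag{4.4}$$

The inter-cluster diagonal block of $(D\mathcal H-I)/(\epsilon h)$ is $-2/(\epsilon h)+O(1)$, and the other blocks are bounded. Hence the spectral projection $Q_\epsilon$ of this matrix for a small disc around zero tends to $-\frac4{ns}cPb$, extended by zero. Since $D\kappa^*\to-c/2$, the map $Q_\epsilon D\kappa^*\iota_\epsilon$ is an isomorphism from $\mathcal T$ onto the range of $Q_\epsilon$. Also $Q_\epsilon\partial_f\mathcal F/h\to-\frac4{ns}cP$. Applying $Q_\epsilon$ to (4.4) yields (4.3).

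It remains to treat $\chi_+\ge s$. If $\chi_+>s$, then $e^{hL}$ already has an eigenvalue larger than one. If $\chi_+=s$, then $L$ has a simple zero eigenvalue, and its other eigenvalues are stable. Let $r,l$ be right and left null vectors with $l\cdot r=1$.

For $\lambda\ge C\epsilon$ with $C$ large, the weight block of $D\mathcal H-(1+\lambda)I$ is invertible. Let $\Sigma(\lambda)$ be its Schur complement. For fixed $\lambda>0$, $\Sigma(\lambda)$ tends to the Hurwitz matrix $e^{hL}-(1+\lambda)I$. For $\lambda=C\epsilon$, it tends to

$$e^{hL}-I-C^{-1}E\,bc\,E+O(C^{-2}),\qquad E=\int_0^he^{tL}dt.$$

By (2.1), $-l\cdot EbcEr=h^2ns/2>0$. For large $C$, this limit therefore has one positive eigenvalue, and the others have negative real part. So $\det\Sigma$ changes sign, and $\mathcal H$ has a multiplier larger than one. ∎

**Proposition 4.5.** *Assume* (H). *Let $K\ge3$ divide $N_2$, and let* (S) *hold at the regular $K$-gon. Suppose that $\operatorname{Im}B_k\ne0$ for $2\le k\le K/2$ and for $k=K$. The branch with $\psi^\epsilon$ equal to this polygon is stable if and only if*

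- *$\operatorname{Im}B_k>0$ for $2\le k\le K/2$, and*
- *$\operatorname{Im}B_K<0$ in case $K<N_2$.*

*Proof.* By equivariance, $G$ has period $2\pi/K$, so (3.5) can be solved at the polygon. There $\|y\|=O(\epsilon^{K-2})$. The matrix $D\hat g$ preserves $\mathcal T$ and is normal on it, as the following decomposition shows.

Vectors with zero sum at each vertex change no moment to first order. On them, Proposition 3.4(b) shows that $D\hat g$ is the scalar

$$G'(\psi_i)=Kn\,\epsilon^{2K-2}(\operatorname{Im}B_K+o(1)).$$

On vectors that are constant at each vertex, $D\hat g$ is circulant. For $\xi=e^{\mathrm ik\psi}$ with $2\le k\le K/2$, we have $\delta Y_{-k}=-\mathrm ik$ and $\|\delta y\|=O(\epsilon^{k-2})$. The variation of $G$ contains only harmonics congruent to $k$ modulo $K$. By (b), the eigenvalue is $\frac{\mathrm ikn}2\epsilon^{2k-2}(B_k+o(1))$ for $k<K/2$, and twice the real part of this expression for $k=K/2$.

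If $X$ is normal with eigenvalues $\lambda_j$, the eigenvalues of $(I+E)X$ lie in the discs $|\lambda-\lambda_j|\le\|E\||\lambda_j|$. For $E=o(1)$, these discs avoid the imaginary axis. Deforming $E$ to zero shows that (4.3) has as many unstable eigenvalues as $D\hat g|_{\mathcal T}$. Now apply Lemma 4.4. ∎

Thus the $k$th harmonic acts on the time scale $\epsilon^{-(2k-1)}$. We come to the main stability result.

**Theorem 4.6.** *Assume* (H) *and $N_2>2+4/(1-R_*)$.*

(i) *If $\omega_0\neq0$ and $D<0$, every branch of mixed two-clusters whose limit shape is not the regular triangle is unstable.*

(ii) *Assume also* (H′). *There is $n_0(\alpha,\beta)>0$ such that, for $N_2/N<n_0$, a stable branch exists if and only if $3$ divides $N_2$. Its limit shape is the regular triangle.*

*Proof.* (i) By Lemma 4.4(i), we may assume $R\le R_*<1$. Then $\psi$ has at least three distinct values. Evaluating $G(\psi_i^\epsilon)=\Omega_2$ at three of them and using Proposition 3.4(a) gives $Y_1(\psi^\epsilon)=O(\epsilon^2)$.

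Consequently $\frac8{ns}\epsilon^{-2}(G-\Omega_2)$ converges to a trigonometric polynomial $W$ that vanishes at all $\psi_i$. It has degree at most two, and its second harmonic is $-\frac8s\operatorname{Re}(B\bar Y_2e^{2\mathrm i\vartheta})$. So $\psi$ is an equilibrium of (3.3).

Choose $\iota_\epsilon$ with values in the tangent space of the level set of $Y_1$ through $\psi^\epsilon$. By (a), $\epsilon^{-2}$ times the operator (4.3) converges to (4.2). Lemma 4.1 now provides an unstable exponent of order $\epsilon^3$.

(ii) As $n\to0$ we have $|w|\to\infty$, so $D<0$. For small $n$, Lemma 3.1 gives (S), and Proposition 3.4(c) gives $\operatorname{Im}B_3<0$. If $3\mid N_2$, the triangle is stable by Proposition 4.5. All other limit shapes are excluded by (i). ∎

The stable solution does not contradict Theorem 4.2. It is asymptotically stable for each small $\epsilon$, but it is not stable uniformly in $\epsilon$.

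The mixed example of [4] has $\alpha=0.3\pi$ and $\beta=-0.4\pi$. These values satisfy (H) and (H′), with $R_*=1/\sqrt2$. Condition (4.1) becomes $N_2\ge16$, and $D<0$ whenever $N_1/N_2\ge0.7$ or $N_1/N_2\le0.2$. For $n=1/4$, formula (3.1) gives $\Gamma(0)\approx0.2$. At $\epsilon=0.01$, the leading-order growth time $1/(\Gamma\epsilon^3)$ is about $5\cdot10^6$. The state in [4] is displayed at $t=10^4$, when an instability this slow would not be visible.

## 5. Conclusions

Splay and antipodal clusters cannot be combined freely. For generic parameters, an antipodal cluster reduces the splay family of a periodic two-cluster to quadrature configurations. In nonresonant, transversally stable multi-clusters, it drives the splay phases by (3.3). In the regime of Theorem 4.6(ii), the only stable periodic state left has its doubled splay phases on a regular triangle.

All results concern fixed $N$ and sufficiently small $\epsilon$, and we have not estimated how small. The classification covers the two-clusters of Definition 3.3. For more clusters we prove the drift law and the failure of uniform stability. We do not determine what the network does after a splay cluster reaches $R_*$.

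## Appendix A. Proofs of results from sections 2–3

### A.1. Spectral lemmas

*Proof of Lemma 2.2.* Apart from $-1$, the matrix $A$ has the same eigenvalues and Jordan blocks as $-L^{-1}(L-bc)$.

For an antipodal cluster, (H) gives $\cos\alpha\sin\beta=\frac12(\sin\sigma-\sin\gamma)<0$. The remaining eigenvalue is $-\sin\sigma/(\cos\alpha\sin\beta)<0$.

For a splay cluster, the eigenvalues are $0$ on $\mathcal T$ and $2\chi_\pm/(s-\chi_\pm)$. If $R^2<\cos^2\sigma$, which includes $R\le R_*$, then $\operatorname{Re}\chi_\pm=-\sin\sigma<s$. The real part of $2\chi_\pm/(s-\chi_\pm)$ then has the sign of $s\operatorname{Re}\chi_\pm-|\chi_\pm|^2=R^2-R_*^2$. Otherwise $\chi_+>0$ is real, and the eigenvalue is positive if $\chi_+<s$.

The identities for $P$ follow from $P\mathcal M=\mathcal MP=0$. They imply $PbA=0$ and $AcP=0$, which identifies the spectral projection. ∎

*Proof of Lemma 3.1.* By (H′), each $|\Omega^0_\mu|$ is comparable to $n_\mu$. In $k\cdot\Omega^0$, the largest cluster with $k_\mu\ne0$ dominates, which gives (N).

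For (S), use mean-square norms and let $n_\mu/n_\nu\to0$. By (2.1), $n_\nu(\mathrm i\Delta-L_\nu)^{-1}$ is bounded uniformly in the sizes and shapes. Up to errors $O(n_\mu/n_\nu)$, we therefore have

$$\tilde x=0,\qquad x_i=-e^{\mathrm i\alpha}n_\nu h_i/\Omega_\nu^0,$$

where $h_i$ is the average of $\eta_{ij}e^{\mathrm ia_{ij}}$ over $j$. The limit operator is $-I$ plus a bounded operator that factors through $h$.

If $\nu$ is splay, it acts on $h$ as the scalar $-1+e^{\mathrm i\gamma}/(2\cos\gamma)$, whose real part is $-\frac12$. If $\nu$ is antipodal, it acts as $\cos\sigma/(2\sin\alpha\sin\beta)<0$. Its resolvent is thus uniformly bounded on the closed right half-plane, and small perturbations remain Hurwitz. ∎

### A.2. The drift equation

Let $\Pi$ denote the zero-frequency part of a function. Once the weights are eliminated, a phase difference $\theta$ contributes the force

$$F[\theta]=\sin(\theta+\alpha)\,\Lambda\sin(\theta+\beta)=\tfrac12\operatorname{Re}\big[e^{\mathrm i\gamma}e^{\mathrm i\theta}\Lambda e^{-\mathrm i\theta}-e^{\mathrm i\sigma}e^{\mathrm i\theta}\Lambda e^{\mathrm i\theta}\big].$$

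With $v=\Lambda e^{\mathrm i\theta}$ we have $e^{\mathrm i\theta}=v+\dot v/\epsilon$. Since $\Pi(v\dot v)=0$,

$$\Pi F[\theta]=\tfrac12\operatorname{Re}\Pi\big[e^{\mathrm i\gamma}e^{\mathrm i\theta}\Lambda e^{-\mathrm i\theta}-e^{\mathrm i\sigma}(\Lambda e^{\mathrm i\theta})^2\big].\tag{A.1}$$

**Lemma A.1.** *Assume* (N) *and $s+\sin\sigma\ne0$. There are frequencies $\Omega=\Omega^0+O(\epsilon)$, phases $\hat\phi_i=\Phi_\mu+a_i+\epsilon p_i^1+\epsilon^2p_i^2$ and weights $\hat\kappa$, smooth in the shapes, with the following properties. The $p^l$ and $\hat\kappa$ are trigonometric polynomials in $\Phi$. For $\dot\Phi=\Omega$, the right-hand side of* (1.1) *minus the time derivative equals*

- *$\epsilon^2(g(\psi_i)-\langle g\rangle)+O(\epsilon^3)$ for the phases,*
- *$O(\epsilon^4)$ for weights within clusters, and $O(\epsilon^3)$ for weights between clusters.*

*Here $g=0$ on antipodal clusters. On a splay cluster, $g$ has degree at most two, and its second harmonic is $-n_\mu\operatorname{Re}(B^\mu\bar Y_2e^{2\mathrm i\vartheta})$.*

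*Proof.* Define $\hat\kappa_{ij}$ by applying $-\Lambda$ to the Taylor polynomial in $\epsilon$ of $\sin(\hat\phi_i-\hat\phi_j+\beta)$. Take it of order two within clusters and of order one between clusters. This gives the stated residuals for the weights.

Only modes $e^{\mathrm ik\cdot\Phi}$ with $\sum|k_\mu|\le8$ occur. By (N), $\Lambda=O(\epsilon)$ on the nonconstant ones. Between clusters, all modes are nonconstant by parity. The oscillating part of the phase equation determines $p^1$ and $p^2$, with $\Pi p^l=0$, by inverting $\mathrm ik\cdot\Omega^0-L$. This is possible because $L$ has no nonzero imaginary eigenvalue.

At first order, only antipodal clusters exert an oscillating force, since $Y_1=0$ in the others. So $p^1$ is the same for all members of an antipodal cluster. In a splay cluster of relative size $n$, we have $p_i^1=ue^{\mathrm i\psi_i}+\text{c.c.}$, where

$$\dot u=\tfrac n4\big[\mathrm ie^{\mathrm i\sigma}(u+\bar Y_2\bar u)-su\big]+\sum_{\nu\text{ antipodal}}\frac{\mathrm in_\nu e^{\mathrm i\sigma}}{2\omega}e^{\mathrm i\tau_\nu},\qquad\tau_\nu=2(\Phi_\mu-\Phi_\nu).$$

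In the notation of (3.1), the solution is $u=\sum_\nu(u_+e^{\mathrm i\tau_\nu}+u_-e^{-\mathrm i\tau_\nu})$ with

$$u_+=\frac{2n_\nu}{n\omega}\,\frac{e^{\mathrm i\sigma}\bar z}{(w-e^{\mathrm i\sigma}-\mathrm is)\bar z+R^2},\qquad u_-=-\frac{e^{\mathrm i\sigma}\bar Y_2\bar u_+}z.\tag{A.2}$$

We now compute the mean force. Between clusters, the principal Fourier coefficient of $e^{\mathrm i\theta}$ has squared modulus $1+O(\epsilon^2)$, and all others are $O(\epsilon)$. By (A.1), the mean force is therefore independent of $i$ up to $O(\epsilon^3)$. Within a cluster,

$$\Pi F=\sin(a_{ij}+\alpha)\sin(a_{ij}+\beta)\big(1-\epsilon^2\Pi(p^1_i-p^1_j)^2\big)+O(\epsilon^3).$$

The terms independent of $i$ are absorbed in $\Omega$. What remains is

$$g(\psi_i)=-\tfrac n2\big\langle\big(\cos\gamma-\cos(\psi_i-\psi_j+\sigma)\big)\,\Pi(p_i^1-p_j^1)^2\big\rangle_j.$$

Use $Y_1=0$ and $\langle e^{-\mathrm i\psi}p^1\rangle=u+\bar Y_2\bar u$. The second harmonic of $g$ is then

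$$-n\operatorname{Re}\Big\{e^{2\mathrm i\vartheta}\big[(\cos\gamma+e^{\mathrm i\sigma})\,\Pi u^2+e^{\mathrm i\sigma}\bar Y_2\,\Pi|u|^2\big]\Big\}.$$

Here $\Pi u^2=\sum_\nu2u_+u_-$ and $\Pi|u|^2=\sum_\nu(|u_+|^2+|u_-|^2)$. Inserting (A.2) gives (3.1). ∎

*Proof of Theorem 3.2.* **Coordinates.** Write $\phi=\hat\phi(\Phi,\psi)+\xi$ and $\kappa=\hat\kappa(\Phi,\psi)+\eta$. Split $\eta=(\eta_u,\eta_v)$ into weights within and between clusters. We require $\xi$ to have zero mean in each cluster, and $Pb\eta_u=0$ in each splay cluster. These are local coordinates, because $Pb\,\partial_\psi\hat\kappa_u=\frac{ns}8+O(\epsilon)$ on $\mathcal T$.

Put $\zeta=(\xi,\eta)$ and $e=\epsilon|\zeta|+|\zeta|^2$. We have $\partial_\Phi\hat\kappa_u=O(\epsilon^2)$ and $\hat\kappa_v=\epsilon\kappa^1(\Phi,\psi)+O(\epsilon^2)$. Lemma A.1 gives

$$\dot\eta_u-\tfrac12c\dot\psi=-\epsilon(\eta_u+c\xi)+\epsilon O(e+\epsilon^3+|\dot\psi|).$$

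Apply $Pb$ and differentiate the constraint. Setting $P=0$ on antipodal clusters, we obtain

$$\begin{aligned}
\dot\psi&=2\epsilon P\xi+\epsilon O(e+\epsilon^3),\\
\dot\Phi&=\Omega+\ell\eta+O(e+\epsilon^3),\\
\dot\xi&=L\xi+b\eta_u+b_v\eta_v+\epsilon^2(g-\langle g\rangle)+O(e+\epsilon^3),\\
\dot\eta_u&=-\epsilon\big(\eta_u+c(I-P)\xi\big)+\epsilon O(e+\epsilon^3),\\
\dot\eta_v&=-\epsilon\big(\eta_v+c_v\xi+(\ell\eta)\cdot\partial_\Phi\kappa^1\big)+\epsilon O(e+\epsilon^2).
\end{aligned}\tag{A.3}$$

Here $b_v$ and $c_v$ are the inter-cluster analogues of $b$ and $c$. They consist of the modes $e^{\pm\mathrm i(\Phi_\mu-\Phi_\nu)}$. The vector $\ell\eta$ lists the cluster means of the force caused by $\eta$.

**Decay of $\zeta$.** Let $S(\Phi,\psi)$ be the trigonometric polynomial solving $\Omega^0\cdot\partial_\Phi S=LS+(b,b_v)$. Put $\tilde\xi=\xi-S\eta$. Then

$$\dot{\tilde\xi}=L\tilde\xi+O(e+\epsilon^2),\qquad\dot\eta=\epsilon\hat A(\Phi,\psi)\eta+\epsilon O(|\tilde\xi|+e+\epsilon^2).$$

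The $\Phi$-average of $\hat A$ is block diagonal. Its intra-cluster blocks $-I+c(I-P)L^{-1}b$ are Hurwitz by Lemma 2.2. Its inter-cluster blocks are the $\mathcal A_{\mu\nu}$. Indeed, $\Omega^0\cdot\partial_\Phi\kappa^1_{ij}=-\sin(\Phi_\mu-\Phi_\nu+a_{ij}+\beta)$, so integration by parts identifies the last linear term in (A.3) with the contribution of the cluster means of $x$ and $\tilde x$.

By (N), a substitution $\eta=(I+\epsilon A_1(\Phi,\psi))\tilde\eta$ removes the oscillating part of $\hat A$ without changing the error terms. Let $X$ and $Z$ be Lyapunov norms of $\tilde\xi$ and $\tilde\eta$ that depend smoothly on $\psi$. Near the solution of (3.3),

$$\dot X\le-c_0X+C(e+\epsilon^2),\qquad\dot Z\le\epsilon\big(-c_0Z+CX+C(e+\epsilon^2)\big).$$

For small $\epsilon$ and $|\zeta|$, the function $V=Z+(4C/c_0)\epsilon X$ satisfies $\dot V\le-\frac12c_0\epsilon V+C'\epsilon^3$. Inserting this in the first inequality gives

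$$|\zeta(t)|\le C(\delta+\epsilon)e^{-c_0\epsilon t/2}+C\epsilon^2.\tag{A.4}$$

**The drift.** Apply $P$ to the equation for $\xi$ and insert the result into the equation for $\psi$. This yields

$$\dot\psi=\frac{8\epsilon}{ns}\Big(\epsilon^2Pg+Pb_v\eta_v-\frac d{dt}P\xi\Big)+\epsilon O(e+\epsilon^3).$$

Since $b_v$ has zero average, $Pb_v\eta_v$ is the time derivative of a quantity of order $|\zeta|$, up to $O(e+\epsilon^3)$. Integrate and use (A.4). For $t\le T_0/\epsilon^3$ we get

$$\psi(t)=\psi(0)+\epsilon^3\int_0^t\frac8{ns}Pg\,dt'+O(\delta+\epsilon).$$

The integrand is the vector field in (3.3). Gronwall's inequality gives the claimed error. It also shows that the solution stays in the neighbourhood where these estimates hold. ∎

### A.3. The mean force for two clusters

*Proof of Proposition 3.4.* We seek $p_i(\tau)=p(\tau+\psi_i,\tau)$ with a single function $p(x,\tau)$. We work in the Banach algebra of Fourier series in $(x,\tilde x,\tau)$ with norm

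$$\|f\|_\rho=\sum|f_{j\tilde jl}|\,\rho^{|j|+|\tilde j|}.$$

The time derivative is $\omega\partial$, where $\partial=\partial_x+\partial_{\tilde x}+\partial_\tau$. Averaging over the splay cluster is the operator $\mathsf E:e^{\mathrm ij\tilde x}\mapsto Y_je^{\mathrm ij\tau}$. With $\tilde p=p(\tilde x,\tau)$, the forces are

$$F_2=n\,\mathsf EF\big[\tfrac{x-\tilde x}2+p-\tilde p\big]+mF\big[\tfrac x2+p-q\big],\qquad F_1=m\sin\alpha\sin\beta+n\,\mathsf EF\big[q-\tilde p-\tfrac{\tilde x}2\big].$$

The half angles cancel or combine to whole ones. We solve

$$\omega\partial p=(I-\Pi)F_2,\qquad\omega\partial q=(I-\Pi)F_1,\qquad\Pi p=\Pi q=0,\tag{A.5}$$

and set $G(x-\tau)=\Pi F_2$ and $G_A=\Pi F_1$.

**Uniform solvability.** Treat $y_k=\rho^{2-|k|}Y_k$, $k\ne0$, as independent complex variables in the space of null sequences. Checking on monomials shows that $\mathsf E$ and $e^{\pm\mathrm ix}\mathsf Ee^{\mp\mathrm i\tilde x}$ have norm at most $\max(1,\|y\|)$.

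Within the splay cluster, $\Lambda=\Pi+O(\epsilon)$. Between clusters, $\Lambda$ acts only at the frequencies $\omega(l+\frac12)$, and is $O(\epsilon)$. The inter-cluster forces and their derivatives are therefore $O(|\epsilon|\rho)$ on bounded sets.

Fix a small $\delta>0$, and let $\rho\ge1/\delta$. Consider the complex domain in which

- $|\epsilon|\rho$, $|\omega-\omega_0|$ and all $|y_k|$ with $k\ne\pm2$ are at most $2\delta$;
- $(y_2,y_{-2})$ lies within $2\delta$ of $\{(Y,\bar Y):|Y|\le1\}$.

For $p=\sum p_j(\tau)e^{\mathrm ijx}$, the linear part of $F_2$ is, up to $O(\delta)$,

$$L_0p=-\tfrac{ns}4(p-p_0)+\tfrac n2\operatorname{Re}\big[\mathrm ie^{\mathrm i\sigma}e^{\mathrm ix}(p_1+Y_{-2}e^{-2\mathrm i\tau}p_{-1})\big].$$

At each temporal frequency, $L_0$ is diagonal apart from one $2\times2$ block. Its eigenvalues are $0$, $-ns/4$ and $\frac n4(\chi_\pm-s)$. For real shapes, none of them lies in $\mathrm i\omega_0(\mathbb Z\setminus\{0\})$. Hence $\omega\partial-L_0$ has an inverse on the range of $I-\Pi$, bounded uniformly in $\rho$ and on the domain.

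The remaining terms in (A.5) are a constant term of size $O(\delta)$, a linear term of size $O(\delta)$, and uniformly bounded nonlinear terms. The contraction principle gives a unique small solution. It is analytic and bounded on the domain, uniformly in $\rho$. By uniqueness, it is equivariant and does not depend on $\rho$.

The same contraction argument applies in the supremum norm to the finitely many functions $p_i$ and $q$. So every solution (3.4) with small modulations is of this form. The remaining mean equations are (3.5).

**(a)** Take $\rho=1/\delta$. At $\epsilon=0$ we have $p=q=0$ and $G=\frac n2\cos\gamma-\frac n2\operatorname{Re}(e^{\mathrm i\sigma}\bar Y_1e^{\mathrm i\vartheta})$. For $Y_1=0$, the expansion in $\epsilon$ is the computation of Lemma A.1, which uses the shape only through its moments. Analyticity and Cauchy's estimates give the error bounds.

**(b)** Take $\rho=\delta/\epsilon$ and expand at $y=0$. By equivariance, $G$ is constant there, and the linear part of $G_k$ is a multiple of $y_{-k}$. Cauchy's estimates give the bounds on the linear part and on $\mathcal R$. In particular,

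$$\partial G_k/\partial Y_{-k}=O(\rho^{2-2k})=O(\epsilon^{2k-2}).$$

This derivative is analytic in $\epsilon$, as the choice $\rho=1/\delta$ shows. It is therefore divisible by $\epsilon^{2k-2}$, which defines $\tilde B_k$. Comparison with (a) gives $B_1$ and $B_2$.

**(c)** At $y=0$, the Taylor coefficients in $\epsilon$ of $(p,q)$, and of their derivatives with respect to $Y_{-k}$, are trigonometric polynomials. They are found recursively, dividing only by multiples of $\omega_0$ and by diagonal entries of $\omega_0\partial-L_0$. These are affine in $n$, so $B_k$ is rational in $n$.

By (A.1), the inter-cluster part of $G$ has norm $O(\epsilon+\epsilon^2\rho)=O(\epsilon)$ for $\rho=\delta/\epsilon$. It contributes only $O(\epsilon^{2k-1})$ to $\partial G_k/\partial Y_{-k}$. The same is true of $\Lambda-\Pi$ in the intra-cluster part. Thus $B_k$ is determined by the intra-cluster part with $\Lambda$ replaced by $\Pi$. After division by $n$, this part is continuous at $n=0$, where $\omega_0=-2\sin\alpha\sin\beta\ne0$.

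At $n=0$, we have $q=0$, and $p=p(x)$ does not depend on the moments. Write $e^{\mathrm ip}=\sum c_je^{\mathrm ijx}$, so that $c_j=O(\epsilon^{|j|})$, and put $U(\theta)=\sum|c_j|^2e^{\mathrm ij\theta}$. The intra-cluster part, divided by $n$, is

$$\tfrac12\Big\langle\cos\gamma\,|U(\vartheta-\psi)|^2-\operatorname{Re}\big(e^{\mathrm i\sigma}e^{\mathrm i(\vartheta-\psi)}U(\vartheta-\psi)^2\big)\Big\rangle.$$

Let $\hat c_j=\lim\epsilon^{-j}c_j$. Extracting the $k$th harmonic gives

$$\lim_{n\to0}B_k=\frac{e^{\mathrm i\sigma}}2\sum_{j=0}^{k-1}|\hat c_j\hat c_{k-1-j}|^2.$$

It remains to show that $\hat c_j\ne0$. Every monomial $\epsilon^le^{\mathrm ijx}$ in (A.5) has $l\ge|j|$. Keeping those with $l=j$, we find that $X(\xi)=\sum_{j\ge0}\hat c_j\xi^j$ satisfies

$$X'=\frac{\mathrm ie^{\mathrm i\sigma}}{4\omega_0^2}\,X^2\sum_{j\ge0}\frac{\hat c_j\xi^j}{j+1/2},\qquad X(0)=1.$$

By induction, $\hat c_j$ is a positive multiple of $(\mathrm ie^{\mathrm i\sigma})^j$. ∎

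### A.4. Classification of limit shapes

*Proof of Theorem 3.5.* We exclude those $N_1$ for which

- $\omega_0=0$, or
- $\operatorname{Im}B_k=0$ for some $2\le k\le N_2/2$, or
- $B(R)=0$ for some $R\in[0,1]$.

The first two conditions exclude finitely many values, by the formula for $\omega_0$ and Proposition 3.4(c). The third excludes at most one, because the square bracket in the numerator of (3.1) has imaginary part $-2w\sin\sigma+\mathrm{const}$.

Put $d=\lfloor(K-1)/2\rfloor$. Choose one oscillator for each limit value, and call their doubled phases the *nodes*. A trigonometric polynomial of degree at most $d$ is determined by its values at the nodes. Thus, if $G$ is constant on the nodes, then

$$\sum_{1\le j\le d}|G_j|\le C\sum_{l>d}|G_l|.\tag{A.6}$$

**Moment conditions.** Using three nodes and (a), we get $Y_1=O(\epsilon^2)$. If $d\ge2$, five nodes and $B(R)\ne0$ give $Y_2=O(\epsilon)$. Hence $\|y\|=O(\epsilon)$, and (b) applies. For $j\le d$, it combines with (A.6) to give

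$$c_0|y_j|-C\|y\|^2\le\rho^j|G_j|\le C\rho^{j-d-1}\|y\|.$$

So $|y_j|\le C\epsilon\|y\|$ for $j\le d$. The supremum $\|y\|$ is therefore attained at an index above $d$, which gives $\|y\|\le\rho^{1-d}$. For every $d\ge1$ we conclude that

$$Y_j=O(\epsilon^{d+2-j}),\qquad1\le j\le d.$$

This proves (3.6).

**The reduced equations.** Consider the larger region $|Y_j|\le\epsilon^{d+3/2-j}$, $1\le j\le d$. Use (a) if $d=1$, and (b) with $\|y\|=O(\epsilon^{d-1})$ if $d\ge2$. In both cases,

$$\begin{aligned}
G_j&=-\tfrac n2\epsilon^{2j-2}\big(\tilde B_j\bar Y_j+O(\epsilon^{d+2-j})\big)\qquad(1\le j\le d),\\
G_{d+1}&=-\tfrac n2\epsilon^{2d}\big(B_{d+1}\bar Y_{d+1}+o(1)\big),\qquad\sum_{l>d+1}|G_l|=o(\epsilon^{2d}).
\end{aligned}\tag{A.7}$$

For $d=1$, $B_2$ stands for $B(R)$.

Let $K=2d+2$. The real trigonometric polynomials of degree at most $d+1$ that vanish at the nodes are the real multiples of $\prod_j\sin\frac{\vartheta-\vartheta_j}2$. The top coefficient of this product is a real multiple of $e^{-\mathrm i\sum\vartheta_j/2}$. Hence the imaginary part of the top coefficient times $e^{\mathrm i\sum\vartheta_j/2}$ defines a linear functional on the values at the nodes. Its kernel consists of the polynomials of degree at most $d$. By (A.7), its value on $G$ is $-\frac n2\epsilon^{2d}(\Theta+o(1))$. This completes the proof of (i).

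**Sufficiency.** Fix the multiplicities. By the Vandermonde determinant, $Y_1,\dots,Y_d$ are local coordinates modulo rotation if $K$ is odd. If $K$ is even, we add one real coordinate $\theta$ along the curve (3.6).

Interpolating $G$ at the nodes changes $G_1,\dots,G_d$ by $O(\epsilon^{2d})$. By (A.7), equations (3.5) with $f=0$ are therefore equivalent to

$$Y_j=O(\epsilon^{d+2-j})\quad(1\le j\le d),\qquad\omega=\omega_0+O(\epsilon),\qquad\Theta+o(1)=0\quad(K\text{ even}),$$

where the error terms are continuous functions of the unknowns. The first two groups of equations define a map into the set $|Y_j|\le\epsilon^{d+3/2-j}$, $|\omega-\omega_0|\le\epsilon^{1/2}$.

For odd $K$, Brouwer's theorem gives a solution. For even $K$, take an arbitrarily short $\theta$-interval at whose ends $\Theta$ has opposite signs, and apply the Poincaré–Miranda theorem. For a regular polygon, $G$ is constant on the nodes by symmetry, and only the equation for $\omega$ remains. This proves (ii).

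**Distinct phases.** Let $K=N_2$, and consider $\prod_j(X-e^{\mathrm i\vartheta_j})$. By (3.6) and Newton's identities, its coefficients of $X^{K-1},\dots,X^{K-d}$ vanish. Since all roots lie on the unit circle, so do those of $X,\dots,X^d$.

For odd $K$, the shape is therefore the regular polygon. For even $K$, the polynomial is $(X^{K/2}-\zeta_1)(X^{K/2}-\zeta_2)$ with $|\zeta_1|=|\zeta_2|=1$. Then $Y_{K/2}=(\zeta_1+\zeta_2)/2$ and $e^{\mathrm i\sum\vartheta_j}=\zeta_1\zeta_2$, so $\bar Y_{K/2}e^{\mathrm i\sum\vartheta_j/2}$ is real. Since $K\ge6$ and $\operatorname{Im}B_{K/2}\ne0$, the condition $\Theta=0$ forces $\zeta_2=-\zeta_1$. The shape is again regular. ∎
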